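# Strong convergence for monotone bilevel equilibria with a system of variational inequalities under a sharp angle condition on the constraint set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a strongly monotone equilibrium problem in a real Hilbert space with three constraints on a closed convex set $C$: a monotone equilibrium problem, a general system of variational inequalities (GSVI), and the common fixed point problem of an asymptotically nonexpansive mapping and countably many nonexpansive mappings. The GSVI is governed by an $\alpha$- and a $\beta$-inverse-strongly monotone mapping, and its constants are usually restricted to $\mu_1<2\alpha$, $\mu_2<2\beta$. We show that the admissible range depends on the geometry of $C$. For bifunctions that are convex in the second variable and uniformly continuous on bounded sets, a new implicit rule converges strongly whenever the constraints are consistent and
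$$\mu_1\mu_2+c(C)(\mu_1-2\alpha)(2\beta-\mu_2)\le4\alpha\beta .$$
Here $c(C)$ is $-1$ for affine sets, $0$ for other boxes, the largest cosine of a Friedrichs angle between two faces for other polyhedra, and $1$ otherwise. The condition is sharp for each individual set of dimension at least two that is finite-dimensional, a polyhedron or a box: when it fails, some consistent instance has no solution. No weak continuity, Lipschitz-type or asymptotic regularity assumption is used.

**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** Monotone bilevel equilibrium problem; General system of variational inequalities; Friedrichs angle; Implicit rule; Asymptotically nonexpansive mapping

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a nonempty closed convex set, and $P_C$ the metric projection. A mapping $T:C\to C$ is *asymptotically nonexpansive* if $\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|$ for all $x,y\in C$ and $n\ge1$, where $0\le\theta_n\to0$. For a bifunction $\Phi$, the equilibrium problem $\mathrm{EP}(C,\Phi)$ asks for $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in C$. Its solution set is written $\mathrm{Sol}(C,\Phi)$.

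Let $B_1,B_2:\mathcal H\to\mathcal H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\mu_1,\mu_2>0$. The general system of variational inequalities of Ceng, Wang and Yao [7] asks for $(x,y)\in C\times C$ with
$$\langle\mu_1B_1y+x-y,\;z-x\rangle\ge0,\qquad\langle\mu_2B_2x+y-x,\;z-y\rangle\ge0\qquad\forall z\in C.\tag{1.1}$$
Equivalently, $y=P_C(I-\mu_2B_2)x$ and $x$ belongs to the fixed point set $\mathrm{GSVI}(C,B_1,B_2)$ of
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
The mapping $G$ is nonexpansive if
$$\mu_1<2\alpha,\qquad\mu_2<2\beta,\tag{1.2}$$
and the methods of [5, 7, 8] rest on this fact.

Anh and An [1] treated bilevel equilibrium problems with a fixed point constraint. He et al. [11] added (1.1) and a countable family of nonexpansive mappings $T_i$, arriving at the monotone bilevel equilibrium problem (MBEP)
$$\mathrm{EP}(\Omega,\Psi),\qquad\Omega=\mathrm{Fix}(T)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i)\cap\mathrm{GSVI}(C,B_1,B_2)\cap\mathrm{Sol}(C,\Phi),\tag{1.3}$$
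with $\Phi$ monotone and $\Psi$ strongly monotone. Their Theorem 3.1 gives strong convergence of an implicit subgradient extragradient scheme under (1.2). It also assumes that both bifunctions are weakly continuous and satisfy Lipschitz-type conditions, that $\sum\theta_n<\infty$, and that $T^kx^k-T^{k+1}x^k\to0$ along the iterates. An inertial variant is given in [6].

Restriction (1.2) cannot be met by tuning, because $\mu_1,\mu_2$ are data of the problem. For example, if $C=\mathbb R$, $B_1y=y$ and $B_2x=x-1$, then (1.1) gives $x=\mu_2(1-\mu_1)/(\mu_1+\mu_2-\mu_1\mu_2)$ whenever the denominator is nonzero.

The closest tools we know for going beyond (1.2) are the composition rules for conically averaged operators of Bartz, Dao and Phan [2] and Giselsson and Moursi [10]. Applied to $(I-\mu_1B_1)P_C(I-\mu_2B_2)$, they turn (1.1) into a monotone variational inequality when $\mu_1/\alpha+\mu_2/\beta<4$. These rules use only the firm nonexpansiveness of $P_C$, so they do not see the shape of $C$.

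In this paper we determine the admissible range for a given set. It is
$$\mu_1\mu_2+c(C)(\mu_1-2\alpha)(2\beta-\mu_2)\le4\alpha\beta,\tag{1.4}$$
where $c(C)$ is the angle constant of Definition 2.1. For $c(C)=1,0,-1$, condition (1.4) says that the arithmetic, geometric or harmonic mean, respectively, of $\mu_1/(2\alpha)$ and $\mu_2/(2\beta)$ is at most one. Under the standing assumptions of Section 2, Theorem 3.1 proves strong convergence whenever (1.4) holds. Theorem 3.2 shows that otherwise the MBEP can be unsolvable, provided $\dim C\ge2$ and $C$ is finite-dimensional, a polyhedron or a box. The main new points are the ranges for $c(C)<1$ and this set-by-set converse.

Several ingredients are borrowed. Separating a known part of a feedback loop from its nonexpansive part is the loop transformation of control theory [17]. Friedrichs angles [9] are known to govern relaxed projection methods for two subspaces [3]. The upper-level proximal step comes from [1, 11], the line search is of the type in [12, 14], and the comparison of two consecutive powers of $T$ goes back to Schu [15].

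## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Put
$$\rho_1=\frac{\mu_1}{2\alpha},\quad\rho_2=\frac{\mu_2}{2\beta},\quad\kappa_i=1-\rho_i,\quad N_1=I-2\alpha B_1,\quad N_2=I-2\beta B_2 .$$
The inverse strong monotonicity of $B_i$ is equivalent to the nonexpansiveness of $N_i$. Moreover $I-\mu_iB_i=\kappa_iI+\rho_iN_i$, and (1.4) reads
$$\rho_1\rho_2-c(C)\kappa_1\kappa_2\le1.\tag{2.1}$$

A *polyhedron* is a set $C=\{x\in M:\langle g_j,x\rangle\le h_j,\ j=1,\dots,l\}$, where $M$ is a closed affine subspace. For $x\in C$, let $I(x)$ be the set of active indices. The space
$$V(x)=\{d\in M-M:\langle g_j,d\rangle=0\ \ \forall j\in I(x)\}$$
is the direction space of the smallest face containing $x$. There are finitely many sets $x+V(x)$.

A *box* is a nonempty set $\{x\in L^2(\Sigma):\underline b\le x\le\overline b\text{ a.e.}\}$, where $\Sigma$ is a $\sigma$-finite measure space and the bounds are measurable and possibly infinite. The nonnegative cones of $\mathbb R^d$, $\ell^2$ and $L^2$ are boxes.

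For closed subspaces $V,W$, let $V'=V\cap(V\cap W)^\perp$ and $W'=W\cap(V\cap W)^\perp$. The cosine of their Friedrichs angle is
$$\cos(V,W)=\sup\{\langle u,v\rangle:u\in V',\ v\in W',\ \|u\|,\|v\|\le1\}.$$

**Definition 2.1** We set
$$c(C)=\begin{cases}-1,&C\text{ an affine subspace},\\0,&C\text{ any other box},\\\max_{x,y\in C}\cos(V(x),V(y)),&C\text{ any other polyhedron},\\1,&\text{otherwise.}\end{cases}$$

For two faces of a polyhedron, $V'$ and $W'$ are finite-dimensional and meet only at $0$. Hence the supremum is attained and is less than $1$.

Condition (2.1) excludes the case $\rho_1,\rho_2>1$. Indeed, in that case its left side is at least $\rho_1\rho_2-\kappa_1\kappa_2=\rho_1+\rho_2-1>1$. Consequently (2.1) implies $\kappa_1\kappa_2<1$.

**Lemma 2.1** *Let $\kappa_1\kappa_2<1$ and let $C_1,C_2$ be nonempty closed convex sets. For all $p,q\in\mathcal H$, the system*
$$x=P_{C_1}(\kappa_1y+\rho_1q),\qquad y=P_{C_2}(\kappa_2x+\rho_2p)\tag{2.2}$$
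*has a unique solution $(x,y)=R_{C_1,C_2}(p,q)$, and $R_{C_1,C_2}$ is Lipschitz continuous.*

*Proof* If $0\le\kappa_1\kappa_2<1$, eliminating $y$ gives a fixed point equation for a contraction. If $\kappa_1\kappa_2<0$, then (2.2) is the variational inequality on $C_1\times C_2$ for
$$(x,y)\mapsto\big(|\kappa_2|(x-\kappa_1y-\rho_1q),\ |\kappa_1|(y-\kappa_2x-\rho_2p)\big).$$
This affine mapping is strongly monotone, since $|\kappa_2|\kappa_1+|\kappa_1|\kappa_2=0$. In both cases the standard existence and stability estimates apply. □

We write $R=R_{C,C}$. The solutions of (1.1) are exactly the fixed points of
$$S(x,y)=R(N_2x,N_1y).$$

**Lemma 2.2** (see [13]) *If $T:C\to C$ is asymptotically nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$, then $Tx=x$.*

*Proof* For $z=tp+(1-t)q$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$, we have $\|T^nz-z\|^2\le((1+\theta_n)^2-1)t(1-t)\|p-q\|^2$. Thus $T^nz\to z$, and $Tz=z$ by continuity. For the second claim, $x^k-T^nx^k\to0$ for each $n$. With $r=\limsup\|x^k-x\|^2$, this gives $r+\|x-T^nx\|^2\le(1+\theta_n)^2r$. Again $T^nx\to x$. □

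**Lemma 2.3** (see [16]) *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-t_k)a_k+t_kd_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup d_k\le0$. Then $a_k\to0$.*

Call $\Theta:C\times C\to\mathbb R$ *regular* if $\Theta(x,x)=0$, each $\Theta(x,\cdot)$ is convex, and $\Theta$ is uniformly continuous on bounded subsets of $C\times C$. It is *monotone* if $\Theta(x,y)+\Theta(y,x)\le0$, and *$\nu$-strongly monotone* if this sum is at most $-\nu\|x-y\|^2$, where $\nu>0$. For regular $\Theta$ and $s>0$, let
$$J_s^\Theta x=\operatorname{argmin}\{s\Theta(x,y)+\tfrac12\|y-x\|^2:y\in C\}.$$
The point $y=J^\Theta_sx$ satisfies
$$s[\Theta(x,z)-\Theta(x,y)]\ge\langle x-y,z-y\rangle\quad\forall z\in C,\qquad\text{so that}\quad s\Theta(x,y)\le-\|x-y\|^2.\tag{2.3}$$

A regular bifunction is bounded on bounded sets. By convexity, each bounded $D\subset C$ therefore has a constant $M_D$ with
$$\Theta(x,y)\ge-M_D(1+\|y-x\|)\qquad\forall x\in D,\ y\in C.\tag{2.4}$$
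By (2.3) and (2.4), $J_1^\Theta(D)$ is bounded, and
$$J_s^\Theta x-x\to0,\qquad\Theta(x,J_s^\Theta x)\to0\qquad\text{as }s\downarrow0,\text{ uniformly on }D.\tag{2.5}$$

Our standing assumptions are the following.

* **(H1)** $\Phi$ is regular and monotone, and $\Psi$ is regular and $\nu$-strongly monotone.
* **(H2)** $T:C\to C$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and each $T_i:C\to C$ is nonexpansive.
* **(H3)** $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone, and $\Omega\ne\emptyset$.

For $x\in C$, define $Ex$ as follows. Put $y=J_1^\Phi x$. Take the largest $t\in\{\frac12,\frac14,\dots\}$ for which $z=(1-t)x+ty$ satisfies $\Phi(z,y)\le-\frac12\|x-y\|^2$. Such a $t$ exists by (2.3) and continuity. Let $Ex$ be the projection of $x$ onto $\{w\in C:\Phi(z,w)\le0\}$.

**Lemma 2.4** *Under (H1), the set $\mathrm{Sol}(C,\Phi)$ is closed and convex, and:*

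(i) *$\|Ex-p\|^2\le\|x-p\|^2-\|x-Ex\|^2$ for all $p\in\mathrm{Sol}(C,\Phi)$;*

(ii) *if $x^k\rightharpoonup\hat x$ and $x^k-Ex^k\to0$, then $\hat x\in\mathrm{Sol}(C,\Phi)$.*

*Proof* A solution $p$ satisfies $\Phi(w,p)\le0$ for all $w\in C$, by monotonicity. Conversely, suppose $p\in C$ has this property, and put $w_t=(1-t)p+tw$. Then $0\le(1-t)\Phi(w_t,p)+t\Phi(w_t,w)\le t\Phi(w_t,w)$, and letting $t\downarrow0$ gives $\Phi(p,w)\ge0$. Hence
$$\mathrm{Sol}(C,\Phi)=\bigcap_{w\in C}\{p\in C:\Phi(w,p)\le0\}.\tag{2.6}$$
This proves the first claim and (i).

For (ii), the associated points $y^k,z^k$ are bounded. Convexity of $\Phi(z^k,\cdot)$ and the choice of $t_k$ give
$$\tfrac12t_k\|x^k-y^k\|^2\le\Phi(z^k,x^k)\le\Phi(z^k,x^k)-\Phi(z^k,Ex^k)\to0 .$$
Suppose that $\|x^k-y^k\|\ge\varepsilon>0$ along a subsequence. Then $t_k\to0$ there, so the trial value $2t_k$ was eventually rejected. With (2.3), this yields
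$$\Phi(x^k+2t_k(y^k-x^k),y^k)-\Phi(x^k,y^k)>\varepsilon^2/2,$$
contrary to uniform continuity.

Thus $x^k-y^k\to0$ and $\Phi(x^k,y^k)\to0$. Now (2.3) gives $\liminf\Phi(x^k,w)\ge0$ for each $w\in C$. By monotonicity and weak lower semicontinuity, $\Phi(w,\hat x)\le0$, and (2.6) applies. □

**Lemma 2.5** *Under (H1), $\mathrm{EP}(K,\Psi)$ has exactly one solution for every nonempty closed convex $K\subset C$.*

*Proof* Uniqueness follows from strong monotonicity. By the theorem of Blum and Oettli [4], a monotone continuous bifunction that vanishes on the diagonal and is convex in its second variable has an equilibrium on every nonempty bounded closed convex set. Fix $q\in K$. By (2.4), there is $r>0$ such that $\Psi(x,q)\le-\Psi(q,x)-\nu\|x-q\|^2<0$ whenever $\|x-q\|\ge r$. An equilibrium on $\{x\in K:\|x-q\|\le r\}$ therefore satisfies $\|x-q\|<r$. By convexity it is an equilibrium on $K$. □

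**Algorithm 2.1**

***Initial step:*** Choose $x^1,y^1\in C$ and $\sigma_k\in(0,1]$ with $\sigma_k\to0$ and $\sum\sigma_k=\infty$.

***Iterative steps:***

**Step 1.** Compute $(\bar x^k,\bar y^k)=R(x^k-2\beta B_2x^k,\ y^k-2\alpha B_1y^k)$, and put
$$w^k=\tfrac12(x^k+\bar x^k),\qquad y^{k+1}=\tfrac12(y^k+\bar y^k).$$

**Step 2.** Take the largest $s_k\in\{\sigma_k,\sigma_k/2,\dots\}$ for which $v^k=J^\Psi_{s_k}w^k$ satisfies $\Psi(w^k,v^k)\ge-1$.

**Step 3.** Choose $m_k\ge1$ with $\max\{\theta_{m_k},\theta_{m_k+1}\}\le s_k^2$, and compute
$$u^k=\frac14\Big[(1+2^{-k})v^k+T^{m_k}v^k+T^{m_k+1}v^k+\sum_{i=1}^k2^{-i}T_iv^k\Big].$$

**Step 4.** Put $x^{k+1}=Eu^k$.

Step 2 terminates by (2.5). The implicit equation in Step 1 involves only projections and affine terms, so each $B_i$ is evaluated once per iteration.

## 3 Main results

Equip $\mathcal H\times\mathcal H$ with the Hilbert norm
$$\|(x,y)\|_\rho^2=\rho_2\|x\|^2+\rho_1\|y\|^2 .$$
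The geometry of $C$ enters the convergence proof only through the next result.

**Proposition 3.1** *If (1.4) holds, then $R$, and hence $S$, is nonexpansive for $\|\cdot\|_\rho$.*

*Proof* Write $c=c(C)$.

*Step 1. An identity.* Take two solutions of (2.2). Let $u,v,\hat p,\hat q$ be the differences of their components $x,y,p,q$, and put
$$e=u-v,\qquad n_1=\kappa_1v+\rho_1\hat q-u,\qquad n_2=\kappa_2u+\rho_2\hat p-v .$$
Firm nonexpansiveness of projections gives $\langle u,n_1\rangle\ge0$ and $\langle v,n_2\rangle\ge0$. Let $\Delta=\|(\hat p,\hat q)\|_\rho^2-\|(u,v)\|_\rho^2$. Since $\hat q=v+(e+n_1)/\rho_1$ and $\hat p=u-(e-n_2)/\rho_2$,
$$\Delta=\frac{\|e+n_1\|^2}{\rho_1}+2\langle v,e+n_1\rangle+\frac{\|e-n_2\|^2}{\rho_2}-2\langle u,e-n_2\rangle .$$
Completing the squares, we obtain
$$\Delta=\frac{\|\kappa_1e+n_1\|^2}{\rho_1}+\frac{\|\kappa_2e-n_2\|^2}{\rho_2}-\gamma\|e\|^2+2\langle u,n_1\rangle+2\langle v,n_2\rangle,\tag{3.1}$$
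where $\gamma=\rho_1+\rho_2-2$.

If $\gamma\le0$, then $\Delta\ge0$. This settles the case $c=1$, in which (2.1) is the inequality $\gamma\le0$. From now on assume $\gamma>0$.

*Step 2. Two affine subspaces.* Suppose that $C_1,C_2$ in (2.2) are closed affine subspaces with direction spaces $V,W$. Then $u\in V$, $v\in W$, $n_1\perp V$ and $n_2\perp W$. With $a_i=\kappa_i^2/\rho_i$, identity (3.1) gives
$$\Delta\ge a_1\|P_Ve\|^2+a_2\|P_We\|^2-\gamma\|e\|^2,\qquad e\in V+W.\tag{3.2}$$
If $V=W$, the right side equals $(1/\rho_1+1/\rho_2-2)\|e\|^2$. It is nonnegative under (2.1) with $c=-1$, which settles the affine case.

Now suppose that $c\ge0$ and $\cos(V,W)\le c$. As $\gamma>0$, exactly one $\rho_i$ exceeds $1$. Thus (2.1) says
$$1-\rho_1\rho_2\ge c|\kappa_1\kappa_2|.$$
In particular the other $\rho_i$ is less than $1$, and $a_1,a_2>0$. Direct calculation gives $a_i-\gamma=(1-\rho_1\rho_2)/\rho_i\ge0$, whence
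$$\Big(1-\frac\gamma{a_1}\Big)\Big(1-\frac\gamma{a_2}\Big)=\frac{(1-\rho_1\rho_2)^2}{\kappa_1^2\kappa_2^2}\ge c^2 .\tag{3.3}$$

The quadratic form in (3.2) splits along $V\cap W$ and its orthogonal complement. It is nonnegative on $V\cap W$, because $a_1+a_2\ge\gamma$. It remains to treat $e=u'+v'$ with $u'\in V'$ and $v'\in W'$. From $|\langle u',v'\rangle|\le c\|u'\|\|v'\|$ and (3.3), we get
$$\gamma\big(\|u'\|^2/a_1+\|v'\|^2/a_2\big)\le\|e\|^2 .$$
Since $\|e\|^2=\langle P_Ve,u'\rangle+\langle P_We,v'\rangle$, the Cauchy–Schwarz inequality yields
$$\gamma\|e\|^4\le\big(a_1\|P_Ve\|^2+a_2\|P_We\|^2\big)\|e\|^2 .$$
Hence $\Delta\ge0$.

*Step 3. Polyhedra.* If $x=P_Cw$, then $w-x\perp V(x)$, so $x=P_{x+V(x)}w$. By uniqueness in Lemma 2.1, $R$ agrees at each point with one of the finitely many affine mappings $R_{x+V(x),\,y+V(y)}$. All of them are nonexpansive by Step 2.

Restrict these mappings to a segment. Two distinct restrictions agree at no more than one point. After removing these finitely many points, continuity and connectedness show that $R$ coincides with a single restriction on each remaining subinterval. Therefore $R$ is nonexpansive.

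*Step 4. Boxes.* Here $P_C$ acts pointwise, so (2.2) holds almost everywhere as a scalar system on a closed interval. For an interval the spaces $V(x)$ are $\{0\}$ or $\mathbb R$, and all cosines vanish. Apply Step 3 pointwise with $c=0$ and integrate. □

**Theorem 3.1** *Assume (H1)–(H3) and (1.4). Then the MBEP (1.3) has a unique solution $x^*$. The sequences of Algorithm 2.1 converge strongly:*
$$x^k\to x^*,\qquad y^k\to y^*:=P_C(I-\mu_2B_2)x^* .$$

*Proof* By Proposition 3.1, $\mathrm{Fix}(S)$ is convex, and so is its first-coordinate image $\mathrm{GSVI}(C,B_1,B_2)$. The latter set is closed because $G$ is continuous. By Lemmas 2.2 and 2.4, $\Omega$ is closed and convex. Lemma 2.5 now provides $x^*$.

Put $\tau=\rho_1/\rho_2$ and
$$\Gamma_k=\|x^k-x^*\|^2+\tau\|y^k-y^*\|^2,\qquad r_k^2=\|x^k-\bar x^k\|^2+\tau\|y^k-\bar y^k\|^2 .$$

*Step 1. The first coordinate controls the second.* Since $S$ is nonexpansive and fixes $(x^*,y^*)$,
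$$\|w^k-x^*\|^2+\tau\|y^{k+1}-y^*\|^2\le\Gamma_k-\tfrac14r_k^2 .\tag{3.4}$$
The mapping $Y=P_C(I-\mu_2B_2)$ is Lipschitz continuous, say with constant $L$. By (2.2), $\|\bar y^k-Yx^k\|\le|\kappa_2|\|\bar x^k-x^k\|$. Thus
$$\|y^k-y^*\|\le\|y^k-\bar y^k\|+|\kappa_2|\|\bar x^k-x^k\|+L\|x^k-x^*\|.$$
Also $\|x^k-x^*\|\le\|w^k-x^*\|+r_k/2$. Hence there is a constant $K_0\ge1$ with
$$\Gamma_k\le K_0\big(\|w^k-x^*\|^2+r_k^2\big)\qquad\forall k.\tag{3.5}$$

*Step 2. A recursion.* Let $\xi_k=-\Psi(x^*,w^k)-\Psi(w^k,v^k)$. By (2.3) with $z=x^*$ and strong monotonicity,
$$\|v^k-x^*\|^2\le(1-2\nu s_k)\|w^k-x^*\|^2+2s_k\xi_k .\tag{3.6}$$
Put $\lambda=\nu/K_0$, and consider only $k$ so large that $\nu\sigma_k\le1/8$ and $3\sigma_k\le\lambda/2$. Combining (3.4)–(3.6), we get
$$\begin{aligned}\Gamma_k'&:=\|v^k-x^*\|^2+\tau\|y^{k+1}-y^*\|^2\\&\le(1-\lambda s_k)\Gamma_k-\tfrac18r_k^2+s_k\big(2\xi_k-\nu\|w^k-x^*\|^2\big).\end{aligned}\tag{3.7}$$

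Next define
$$D_k=\frac1{16}\Big[\|v^k-T^{m_k}v^k\|^2+\|v^k-T^{m_k+1}v^k\|^2+\sum_{i=1}^k2^{-i}\|v^k-T_iv^k\|^2\Big]+\|u^k-x^{k+1}\|^2 .$$
For convex weights $\omega_j$ we have
$$\Big\|\sum_j\omega_jz_j\Big\|^2=\sum_j\omega_j\|z_j\|^2-\sum_{j<l}\omega_j\omega_l\|z_j-z_l\|^2 .$$
Apply this to $u^k-x^*$, in which $v^k-x^*$ has weight at least $1/4$. Using Lemma 2.4(i) and $(1+s_k^2)^2\le1+3s_k^2$, we obtain
$$\Gamma_{k+1}\le(1+3s_k^2)\Gamma_k'-D_k .\tag{3.8}$$

*Step 3. Boundedness.* By (2.4) and the choice of $s_k$, there is $K_1>0$ with $2\xi_k-\nu\|w^k-x^*\|^2\le K_1$ for all $k$. Therefore
$$\Gamma_{k+1}\le(1-\tfrac12\lambda s_k)\Gamma_k+4K_1s_k\le\max\{\Gamma_k,8K_1/\lambda\}.$$
So $\{\Gamma_k\}$ and $\{w^k\}$ are bounded. By (2.5), $s_k=\sigma_k$ for all large $k$, and
$$v^k-w^k\to0,\qquad\Psi(w^k,v^k)\to0 .\tag{3.9}$$
In particular, $\{\xi_k\}$ and $\{\Gamma'_k\}$ are bounded. For some $K_2$ and all large $k$, inequalities (3.7) and (3.8) give
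$$\Gamma_{k+1}\le(1-\lambda\sigma_k)\Gamma_k+\sigma_kd_k,\qquad d_k=2\xi_k+K_2\sigma_k-\frac{r_k^2/8+D_k}{\sigma_k}.\tag{3.10}$$

*Step 4. We show that $\limsup d_k\le0$.* Suppose that $d_k\ge\varepsilon>0$ along a subsequence, to which all limits in this step refer. Then $r_k\to0$ and $D_k\to0$, and we may assume $(x^k,y^k)\rightharpoonup(\hat x,\hat y)$. By (3.9) and the definition of $D_k$, the sequences $w^k,v^k,u^k$ also converge weakly to $\hat x$.

Lemma 2.2 applied to $S$ gives $\hat x\in\mathrm{GSVI}(C,B_1,B_2)$. Moreover, $v^k-T_iv^k\to0$ for every $i$, and
$$\|v^k-Tv^k\|\le\|v^k-T^{m_k+1}v^k\|+(1+\theta_1)\|T^{m_k}v^k-v^k\|\to0 .$$
Finally, $u^k-Eu^k\to0$. Lemmas 2.2 and 2.4 show that $\hat x\in\Omega$. By (3.9) and weak lower semicontinuity,
$$\limsup d_k\le2\limsup\xi_k\le-2\Psi(x^*,\hat x)\le0,$$
a contradiction.

Lemma 2.3 applied to (3.10) gives $\Gamma_k\to0$. □

We turn to the converse. Say that a closed subspace $V$ is *attained by $C$* if, for all $\delta\in\mathcal H$ and $\varepsilon>0$, some $w\in\mathcal H$ satisfies
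$$\limsup_{t\downarrow0}\Big\|\frac{P_C(w+t\delta)-P_Cw}{t}-P_V\delta\Big\|<\varepsilon .$$

**Lemma 3.1**

(i) *A polyhedron attains each of its spaces $V(x)$.*

(ii) *A non-affine polyhedron or box of dimension at least two attains subspaces $V,W$ with $\{0\}\ne W\subsetneq V$.*

(iii) *A finite-dimensional non-polyhedral set attains pairs of distinct hyperplanes of $\operatorname{span}(C-C)$ that form an arbitrarily small angle.*

*Proof* (i) Let $V=V(x)$ and $w=x+\sum_{j\in I(x)}g_j$. We have
$$\delta-P_V\delta\in(M-M)^\perp+\operatorname{span}\{g_j:j\in I(x)\}.$$
For small $t$, the point $x+tP_V\delta$ lies in $C$ and has the same active set as $x$. Its difference from $w+t\delta$ is a positive combination of the active $g_j$ plus a vector of $(M-M)^\perp$. Hence $P_C(w+t\delta)=x+tP_V\delta$.

(ii) For a polyhedron, apply (i) at relative interior points of $C$ and of a facet.

For a box, let $\Sigma_0=\{\underline b<\overline b\}$. Choose $x\in C$ and a positive $h\in L^2(\Sigma)$. The function $w=\frac12[P_C(x+h)+P_C(x-h)]$ lies strictly between the bounds on $\Sigma_0$. By dominated convergence, the derivative of $P_C$ at $w$ is the projection onto $V=L^2(\Sigma_0)$.

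As $C$ is not affine and $\dim C\ge2$, there is $\Sigma_1\subset\Sigma_0$ of finite positive measure on which one of the bounds, say $\overline b$, is bounded, and such that $\Sigma_0\setminus\Sigma_1$ has positive measure. Redefining $w$ as $\overline b+1$ on $\Sigma_1$ shows that $W=L^2(\Sigma_0\setminus\Sigma_1)$ is attained.

(iii) Since $P_C=P_CP_{\operatorname{aff}C}$, we may work in the affine hull and assume that $C$ has interior points. For an interior point $p$, let $x$ be a nearest boundary point, and put $r=\|x-p\|$ and $g=(x-p)/r$. The closed ball with centre $p$ and radius $r$ lies in $C$. Consequently $C\subset H_g:=\{z:\langle g,z-x\rangle\le0\}$.

We claim that $g^\perp$ is attained. Translate so that $x=0$, let $w=\eta g$ with $\eta>0$, and put $\zeta=P_{g^\perp}\delta$ and $\eta_t=\eta+t\langle\delta,g\rangle$. Then $P_Cw=0$. For small $t$, the projection of $w+t\delta$ onto $H_g$ is $t\zeta$, at distance $\eta_t$, and $t\zeta-(t^2\|\zeta\|^2/r)g$ lies in the ball. Hence
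$$\|P_C(w+t\delta)-t\zeta\|^2\le\operatorname{dist}(w+t\delta,C)^2-\eta_t^2\le\big(\eta_t+t^2\|\zeta\|^2/r\big)^2-\eta_t^2 .$$
After division by $t^2$, the right side tends to $2\eta\|\zeta\|^2/r$. As $\eta$ is arbitrary, the claim follows.

Suppose that only finitely many vectors $g$ arise. Then $C'=\bigcap_gH_g$ is a polyhedron that contains $C$ properly, so some boundary point of $C$ is interior to $C'$. Taking $p$ close to this point gives an $x$ that is interior to $C'$ and lies on the boundary of some $H_g$, which is impossible. Thus infinitely many $g$ arise, and compactness of the unit sphere finishes the proof. □

**Theorem 3.2** *Let $C$ be finite-dimensional, a polyhedron or a box, with $\dim C\ge2$. Suppose that $\alpha,\beta,\mu_1,\mu_2>0$ violate (1.4). Then there are data on $C$ satisfying (H1)–(H3) for which $\mathrm{GSVI}(C,B_1,B_2)$ is not convex and the MBEP (1.3) has no solution.*

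*Proof* *Step 1.* We find attained subspaces $V,W$ and vectors $u\in V$, $v\in W$ with
$$\|u-\kappa_1P_Vv\|<\rho_1\|v\|,\qquad\|v-\kappa_2P_Wu\|<\rho_2\|u\| .\tag{3.11}$$

*Case 1: $c(C)=-1$.* The failure of (2.1) means that $(2\rho_1-1)(2\rho_2-1)>1$. Both factors are then positive. Take $V=W=C-C$, a unit vector $v\in V$, and $u=-sv$ with
$$(2\rho_2-1)^{-1}<s<2\rho_1-1.$$
Then (3.11) holds.

*Case 2: $c(C)=0$.* Now $\rho_1\rho_2>1$, so we can choose $\omega$ with $2/\rho_2<\omega<2\rho_1$. Take $V,W$ from Lemma 3.1(ii), and unit vectors $v\in W$ and $f\in V\cap W^\perp$. For $u=(1-s)v+\sqrt{\omega s}\,f$, we have
$$\begin{aligned}\rho_1^2\|v\|^2-\|u-\kappa_1P_Vv\|^2&=(2\rho_1-\omega)s-s^2,\\\rho_2^2\|u\|^2-\|v-\kappa_2P_Wu\|^2&=\rho_2(\rho_2\omega-2)s+O(s^2).\end{aligned}$$
Both expressions are positive for small $s>0$.

*Case 3: $c(C)>0$.* By Lemma 3.1(i) or (iii), there are attained $V,W$ for which $c=\cos(V,W)\in(0,1)$ satisfies $\rho_1\rho_2-c\kappa_1\kappa_2>1$. Unit vectors $d_1\in V'$ and $d_2\in W'$ that realize this cosine satisfy $P_Vd_2=cd_1$ and $P_Wd_1=cd_2$.

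At least one $\rho_i$ exceeds $1$, and by the symmetry of (3.11) we may assume $\rho_1>1$. The numbers $\gamma_i=\rho_i+c\kappa_i$ are positive, and
$$\gamma_1\gamma_2-1=(1-c)(\rho_1\rho_2-c\kappa_1\kappa_2-1)>0 .$$
For $u=sd_1$ and $v=d_2$ with $s>0$, the inequalities (3.11) become
$$|s-c\kappa_1|<\rho_1,\qquad|s^{-1}-c\kappa_2|<\rho_2.$$
The first holds for $0<s<\gamma_1$, since $\kappa_1<0$. Both therefore hold when $s$ is slightly larger than $1/\gamma_2$.

*Step 2. Two solutions of (1.1).* Put
$$\delta=u+\kappa_1(v-P_Vv),\qquad\zeta=v+\kappa_2(u-P_Wu),$$
so that $P_V\delta=u$ and $P_W\zeta=v$. Given $\varepsilon>0$, choose $w,z\in\mathcal H$ and $t>0$ such that the points
$$x=P_Cw,\quad x'=P_C(w+t\delta),\quad y=P_Cz,\quad y'=P_C(z+t\zeta)$$
satisfy $\|x'-x-tu\|\le\varepsilon t$ and $\|y'-y-tv\|\le\varepsilon t$. Define
$$q=\frac{w-\kappa_1y}{\rho_1},\quad q'=\frac{w+t\delta-\kappa_1y'}{\rho_1},\quad p=\frac{z-\kappa_2x}{\rho_2},\quad p'=\frac{z+t\zeta-\kappa_2x'}{\rho_2}.$$
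For small $\varepsilon$, (3.11) gives $\|q'-q\|<\|y'-y\|$ and $\|p'-p\|<\|x'-x\|$. Thus
$$N_1\xi=q+\frac{\langle\xi-y,y'-y\rangle}{\|y'-y\|^2}(q'-q),\qquad N_2\xi=p+\frac{\langle\xi-x,x'-x\rangle}{\|x'-x\|^2}(p'-p)$$
are strict contractions. The mappings $B_1=(I-N_1)/(2\alpha)$ and $B_2=(I-N_2)/(2\beta)$ are $\alpha$- and $\beta$-inverse-strongly monotone. By construction, $(x,y)$ and $(x',y')$ solve (1.1).

*Step 3. Removing the midpoint.* Let $x_0=(x+x')/2$. If $x_0\notin\mathrm{Fix}(G)$, no change is needed. Otherwise put
$$y_0=P_C(\kappa_2x_0+\rho_2N_2x_0),\qquad w_0=\kappa_1y_0+\rho_1N_1y_0 .$$
Then $P_Cw_0=x_0$, and so $y_0\notin\{y,y'\}$. Replace $N_1$ by
$$N_1+\eta\operatorname{dist}(\cdot,\{y,y'\})(x'-x),$$
with $\eta>0$ small enough to keep it nonexpansive, and change $B_1$ accordingly.

The two solutions persist, while $w_0$ changes by a positive multiple of $x'-x$. Every point whose projection is $x_0$ lies in $x_0+(x'-x)^\perp$. Hence $x_0$ is no longer fixed by $G$.

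*Step 4. An unsolvable instance.* Let $T=P_{[x,x']}$, $T_i=I$, $\Phi=0$ and $\Psi(a,b)=\langle a-x_0,b-a\rangle$. Then (H1)–(H3) hold, and
$$\{x,x'\}\subset\Omega\subset[x,x']\setminus\{x_0\}.$$
For any $a\in\Omega$, the endpoint $b$ on the other side of $x_0$ satisfies $\Psi(a,b)<0$. So (1.3) has no solution. □

**Remark 3.1** We compare these results with earlier work.

(i) Condition (1.2) implies (1.4) for every $C$. Weak continuity of a bifunction, as assumed in [11], implies uniform continuity on bounded sets, as one sees by passing to weakly convergent subsequences. Convexity in the second variable is implicit in the subdifferential steps of [11]. Thus Theorem 3.1 covers every problem covered by [11, Theorem 3.1], though with a different algorithm.

(ii) The Lipschitz-type conditions, hypotheses $(\Psi_2)$ and $(\Psi_3)$ of [11], the summability of $\{\theta_n\}$ and the assumption $T^kx^k-T^{k+1}x^k\to0$ are all removed. Algorithm 2.1 still uses $\alpha$, $\beta$ and $\{\theta_n\}$. As in [11], its subproblems are assumed to be solved exactly.

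(iii) If $\Psi$ is both weakly continuous and strongly monotone, then $x^k\rightharpoonup x$ in $C$ forces
$$\nu\|x^k-x\|^2\le-\Psi(x^k,x)-\Psi(x,x^k)\to0.$$
The hypotheses of [11] therefore make every bounded subset of $C$ relatively compact. Theorem 3.1 has no such restriction.

(iv) For $c(C)=1$, the interior of the range (1.4) is accessible through [2, 10], as explained in Section 1. For every polyhedron and every box, (1.4) is strictly larger than the range for $c(C)=1$.

(v) We do not claim that (1.4) is necessary when $\dim C\le1$, or when $C$ is infinite-dimensional and neither a polyhedron nor a box.

## 4 Applications and examples

Theorems 3.1 and 3.2 give exact ranges for the usual constraint sets.

**Corollary 4.1** *Let $\dim C\ge2$, and fix $\alpha,\beta,\mu_1,\mu_2>0$. For each set in the table, the MBEP is solvable for all data satisfying (H1)–(H3) if and only if the stated condition holds. In that case Algorithm 2.1 converges strongly to its solution.*

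| Set $C$ | Condition |
|---|---|
| closed affine subspace | $\alpha/\mu_1+\beta/\mu_2\ge1$ |
| non-affine box, half-space or slab | $\mu_1\mu_2\le4\alpha\beta$ |
| finite-dimensional and not polyhedral | $\mu_1/\alpha+\mu_2/\beta\le4$ |

*Proof* For a half-space or slab the spaces $V(x)$ are nested, so all cosines vanish. Insert $c(C)=-1,0,1$ in (1.4). □

**Example 4.1** Let $C=\ell^2_+$. Then (1.1) is the coupled complementarity system
$$0\le x\perp x-y+\mu_1B_1y\ge0,\qquad0\le y\perp y-x+\mu_2B_2x\ge0 .$$
The exact range is $\mu_1\mu_2\le4\alpha\beta$, so either constant may be arbitrarily large if the other is small enough. Step 1 of Algorithm 2.1 splits into the scalar systems
$$x_j=\max\{0,\kappa_1y_j+\rho_1q_j\},\qquad y_j=\max\{0,\kappa_2x_j+\rho_2p_j\},$$
each of which is solved by inspecting four sign patterns. With $\Psi(x,y)=\langle x,y-x\rangle$, the algorithm converges to the element of $\Omega$ of least norm. This $\Psi$ is regular but not weakly continuous on $\ell^2_+$.

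**Example 4.2** Let $\Delta_d=\{x\in\mathbb R^d_+:\sum_jx_j=1\}$ with $d\ge3$. Its face spaces are
$$V_I=\Big\{\xi:\operatorname{supp}\xi\subset I,\ \sum_j\xi_j=0\Big\}.$$
The cosine vanishes if $I$ and $J$ are nested or disjoint. Otherwise put $k=|I\cap J|$, $p=|I\setminus J|$ and $q=|J\setminus I|$. The orthogonal complement of $V_{I\cap J}$ in $V_I$ is
$$V_{I\setminus J}\oplus\mathbb R\big(\mathbf 1_{I\cap J}/k-\mathbf 1_{I\setminus J}/p\big),$$
and similarly for $J$. Only the two one-dimensional summands fail to be orthogonal to each other, so
$$\cos^2(V_I,V_J)=\frac{pq}{(p+k)(q+k)}.$$
This is largest when $k=1$, $p+q=d-1$ and $|p-q|\le1$. Hence
$$c(\Delta_d)=\frac{d-1}{d+1}\quad(d\text{ odd}),\qquad c(\Delta_d)=\sqrt{\frac{d-2}{d+2}}\quad(d\text{ even}).$$

For instance, take $\alpha=\beta=1$, $\mu_1=3$ and $\mu_2=6/5$. Then $\mu_1/\alpha+\mu_2/\beta>4$, and (1.4) reads $c(C)\le1/2$. With these constants, Algorithm 2.1 solves every instance satisfying (H1)–(H3) on a square or an equilateral triangle. On a regular tetrahedron or a disc, some such instances have no solution.

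## 5 Conclusions

The admissible constants in a GSVI constraint depend on the set $C$ through an angle constant $c(C)$. Under (H1)–(H3) and (1.4), Algorithm 2.1 converges strongly to the unique solution of the MBEP in any real Hilbert space. For finite-dimensional sets, polyhedra and boxes of dimension at least two, (1.4) is exactly the condition under which all such problems are solvable. The exact range for other infinite-dimensional convex sets is not determined here.
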